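\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Teaching Deep Networks Without Overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether selecting the training data can replace overparameterization. The student is a fully connected leaky ReLU network of any fixed depth, no wider than its input, with He-initialized hidden layers and a zero output layer. It runs plain stochastic gradient descent on all layers at one constant step size. A teacher who knows the initial weights may delete examples from an i.i.d.\ stream, and may do nothing else. We prove that polynomially many examples suffice for the student to match every network of \emph{its own width and depth} with polynomially bounded weights and inverse polynomial margin. The labels are arbitrary, and the inputs may be Gaussian or come from a broad class of smoothed distributions. When the architecture cannot fit the labels, the teacher can install any network it likes, up to output scale. When the labels are nearly uncorrelated with the architecture, a small fraction of deletions is enough. The main step is an inverse polynomial identifiability bound for deep networks that holds along an entire path from the initialization to the target.
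\end{abstract}

\section{Introduction}

Training a network to its capacity means finding weights that predict as well as the best weights of the same architecture. Stochastic gradient descent (SGD) is not known to do this. Its general guarantees concern students that are much larger than the functions they compete with \citep{daniely2017,allenzhu2019}. When student and target have equal size, spurious local minima are common even for one hidden layer and Gaussian inputs \citep{safran2018}. With two hidden layers, Gaussian inputs are hard for every efficient learner under a cryptographic assumption \citep{daniely2021}.

These obstacles concern a student who receives the data as they come. Often someone else decides which examples the student sees.
\begin{itemize}
\item In model compression, the student has a fixed small size and the transfer set can be chosen \citep{ba2014}. In experiments, students fail to reproduce a model even when they have the capacity to do so, and optimization is a main cause \citep{stanton2021}.
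\item In curriculum learning and data poisoning, a curator or attacker controls the supply of genuine examples \citep{bengio2009,shumailov2021}. One wants to know how much power over the trained network this gives.
\end{itemize}

\citet{cornacchia2023} ask whether curricula help for general targets beyond parities. They also ask what a curriculum can do when its examples must be selected from the original sampling distribution. We study the two questions together, and we allow the student no spare capacity: \emph{can selection from a polynomial i.i.d.\ sample make SGD learn everything that its network can represent, without a single extra neuron?}

We prove that it can, for leaky ReLU networks of any fixed depth whose width is at most the input dimension. The teacher only deletes examples. Inputs, labels and order are untouched, and the student's algorithm does not depend on the target. The teacher does know the data distribution and the student's initial weights. Our bounds concern the number of examples, and hence the student's running time. We do not bound the teacher's computation.

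The lack of spare neurons is the main difficulty. No part of the student can be set aside as a kernel or a workspace, so every unit of every layer may have to travel from its random starting point to a prescribed place. We identify two properties that make this possible. \emph{Regularity} ensures that the data detect every motion of the weights other than a rescaling. \emph{Filter volume} ensures that deletions can produce such a motion, whatever the labels are. When the filter volume is too small for this, the student's features already separate the labels.

\section{Related Work}

\textbf{Curricula and helpful distributions.} Provable gains for neural networks are known for parities \citep{cornacchia2023,abbe2023} and for low-dimensional targets \citep{cornacchia2025}, with shallow students and adapted training procedures. The closest general result is due to \citet{medvedev2026}, who build on the emulation technique of \citet{abbe2020}. They show that every polynomial-size circuit is learnable by SGD from a target-dependent distribution. Their student is a larger, specially constructed network that decodes the target from the inputs. Ours is randomly initialized and has exactly the size of the target. In exchange, our selection depends on time and on the initialization.

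\textbf{Machine teaching and poisoning.} \citet{liu2017} steer linear SGD learners by choosing examples. We use two of their tools: judging an update by its effect on the squared distance to the target, and measuring the available directions by a min--max volume. \citet{lessard2019} treat the teaching of a least squares learner as optimal control, and \citet{suya2021} prove model-targeted poisoning guarantees for convex losses. For deep networks, \citet{shumailov2021} and \citet{bouaziz2024} give experimental evidence that control of the data yields strong attacks. We prove a polynomial reachability bound for deep networks.

\textbf{Identifiability.} The kinks of a piecewise linear network reveal its weights under genericity conditions \citep{phuong2020,rolnick2020,carlini2020}. We use this idea. Teaching needs a version that is stable in $L^1$ of the data distribution, has polynomial constants, and holds at every point of a training path.

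\textbf{Conservation laws and control.} Gradient flow preserves the difference between the squared incoming and outgoing norms of each homogeneous unit \citep{du2018}. \citet{marcotte2023} relate such laws to the Lie algebra generated by the gradients. Moving some coordinates by running others around a loop is a classical device in nonholonomic control \citep{murray1993}. We apply it to the output layer.

\section{Teaching by Deletion}

\textbf{Model.} Fix a depth $L\ge1$ and a slope $\alpha\in(0,1)$, and let $\sigma(t)=\max(t,\alpha t)$. A network of width $m\le d$ has hidden parameters $\theta=(W_l,b_l)_{l\le L}$, where $W_1\in\R^{m\times d}$ and the other $W_l$ are $m\times m$. It also has a head $a\in\R^{m+1}$. It computes
\[
h^0=x,\quad z^l=W_lh^{l-1}+b_l,\quad h^l=\sigma(z^l),\quad H_\theta=(h^L,1),\quad N_{\theta,a}=\ip{a}{H_\theta}.
\]
We write $G_\theta(x)$ for the Jacobian of $H_\theta(x)$ in $\theta$, with the convention $\sigma'(0)=1$.

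\textbf{Student.} The entries of each $W_l$ start as independent centered Gaussians of variance $2/((1+\alpha^2)\cdot\text{fan-in})$ \citep{he2015}. The biases start at zero. So does the head, as in \citet{zhang2019}. On an example $(x,y)$ with $y=\pm1$, the student takes one SGD step on the logistic loss:
\begin{equation}\label{eq:sgd}
(\theta,a)\leftarrow(\theta,a)+\frac{\eta\,y}{1+\exp(yN_{\theta,a}(x))}\,\big(G_\theta(x)^\top a,\ H_\theta(x)\big).
\end{equation}

\textbf{Data.} The law of $y$ given $x$ is arbitrary. The inputs satisfy the following condition.

\begin{definition}[Admissible Inputs]
For $B\ge1$, the law of $x$ is $B$-admissible if it has three properties.
\begin{itemize}
\item[(D1)] \emph{Smoothness.} $x=s+\nu\xi$, where $|s|\le B$, $\nu\in[1/B,B]$ is a constant, and $\xi\sim\mathcal N(0,I_d)$ is independent of the random vector $s$.
\item[(D2)] \emph{Connectedness.} If $x'=s+\nu\xi'$ has the same $s$ and fresh noise, then for all Borel $A$,
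\[
\Pr(x\in A,\ x'\notin A)\ge\Pr(x\in A)\Pr(x\notin A)/B.
\]
\item[(D3)] \emph{Spread.} Two independent inputs form an angle below $60^\circ$ with probability at most $e^{-\sqrt d}$.
\end{itemize}
\end{definition}

For large $d$, the standard Gaussian is $1$-admissible. The uniform law on $\{\pm1\}^d$ with Gaussian noise of variance $\Theta(1/\log d)$ is $\mathrm{poly}(d)$-admissible. This noise can be small enough to leave every bit readable with high probability. Both examples are checked in Appendix~\ref{app}.

\textbf{Teaching protocol.} A stream of $n$ i.i.d.\ examples arrives. The teacher either deletes each one or passes it on to the student. The teacher knows the data distribution and the initial weights, so it can track the student by replaying \eqref{eq:sgd}. It works in \emph{phases}. A phase of duration $t$ with \emph{filter} $w$ consumes $\lceil 2t/\eta\rceil$ examples and keeps each with probability $w(x,y)\in[0,1]$.

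\textbf{Notation.} The norm $|\cdot|$ is Euclidean or Frobenius, and $\one_i$ is the $i$th basis vector. Constants $c,C>0$ depend only on $L$ and $\alpha$. The letter $P$ stands for the $C$th power of the product of $d$, $B$ and whichever of $K,1/\eps,1/\delta,1/\kappa,1/\rho$ occur in the statement at hand. Its value may change from line to line. A hypothesis such as $\tau\le1/P$ refers to a sufficiently large such $P$. No $P$ depends on $\tau$ or $\eta$.

\section{Teaching a Student of the Same Size}

\begin{theorem}[Same-Size Teaching]\label{thm:main}
There is $C=C(L,\alpha)$ with the following property. Let $\eps,\delta\in(0,1/2)$, $B\ge1$ and $C\log^3(2/\delta)\le m\le d$. Put $Q=(dB/\eps\delta)^C$. For every step size $\eta\le1/Q$ there is a stream length $n\le Q/\eta$ for which the following holds.

For every distribution of $(x,y)$ with $B$-admissible inputs, and every target $N^*=N_{\theta^*,a^*}$ of the student's architecture with $|(\theta^*,a^*)|\le B$, there is a teacher such that, with probability at least $1-\delta$, the student's last iterate $N$ satisfies one of the following:
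\begin{itemize}
\item[(i)] $\Pr(yN(x)\le0)\le\eps$;
\item[(ii)] $\Pr(|\Lambda N(x)-N^*(x)|>\eps)\le\eps$ for some number $\Lambda>0$.
\end{itemize}
The probability $1-\delta$ is over the initialization, the stream and the teacher's coins.
\end{theorem}

The choice $\eta=1/Q$ gives $n\le Q^2$. The target needs no rank, separation or genericity condition, and it need not be related to the labels.

\begin{corollary}\label{cor:main}
On the event of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] \emph{Proper agnostic learning.} $\Pr(yN(x)\le0)\le\Pr(yN^*(x)\le\eps)+\eps$.
\item[(b)] \emph{Arbitrary targets.} If every network of the architecture has error greater than $\eps$, then (ii) holds.
\end{itemize}
\end{corollary}

For (a), note that $yN^*>\eps$ and $|\Lambda N-N^*|\le\eps$ imply $yN>0$. For (b), note that (i) is impossible.

\subsection{Intuition and algorithm}

While the head is tiny, a filter $w$ moves the student with velocities
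\[
\dot a\approx u(w):=\E[w\,y\,H_\theta],\qquad
\dot\theta\approx\Gamma(w)^\top a,\quad\text{where }\Gamma(w):=\E[w\,y\,G_\theta].
\]
Reversing $a$ reverses the effect of an example on the hidden layers, just as reversing its label would.

To use this, let $g(x)$ be a bounded function with $\E[gH_\theta]=0$. Suppose that two filters $w^+$ and $w^-$ both hold the head still, and that they differ by a multiple of $yg$. The teacher places the head at a small multiple of $\one_i$ and applies $w^+$. It then reverses the head and applies $w^-$. Since $y^2=1$, the labels cancel, and the net motion of $\theta$ is a multiple of $\E[g\nabla_\theta h^L_i]$. We call these four phases a \emph{round}.

Algorithm~\ref{alg} uses rounds to follow a curve from the initialization to the target. Each unit can be rescaled without changing what the network can compute, so the teacher aims at the set $\mathcal O_k$ of all rescalings of the $k$th waypoint. The next two subsections supply the ingredients. The constants are fixed in the proof of Theorem~\ref{thm:main}.

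\begin{algorithm}[t]
\caption{The deleting teacher}\label{alg}
\begin{algorithmic}[1]
\STATE Take the curve $\theta(t)$ of Proposition~\ref{prop:path}. Let $\mathcal O_k$ be the set of rescalings of $\theta(k/J)$. Set $k=0$.
\FOR{$T$ rounds}
\STATE If $V(\theta)<\kappa$, run the phase of Proposition~\ref{prop:exit}, delete all later examples and stop.
\STATE While $k<J$ and $\dist(\theta,\mathcal O_k)\le r$, increase $k$.
\STATE If $k=J$ and $\dist(\theta,\mathcal O_J)\le r$, now or in an earlier round, set $g=0$ and $i=1$.
\STATE Otherwise let $\theta^\circ$ be a nearest point of $\mathcal O_k$. Take $i,g$ from Theorem~\ref{thm:ident} for the direction of $\theta^\circ-\theta$.
\STATE Run the round of Proposition~\ref{prop:round}(a).
\ENDFOR
\STATE If $V(\theta)<\kappa$, run the phase of Proposition~\ref{prop:exit}. Otherwise set the head by Proposition~\ref{prop:round}(b).
\end{algorithmic}
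\end{algorithm}

\subsection{Regularity and useful directions}

For a unit $p=(l,j)$, let $S_p$ be the diagonal operator on hidden parameters that equals $1$ on the incoming weights and bias of $p$, equals $-1$ on its outgoing hidden weights, and vanishes elsewhere. A \emph{rescaling} of $\theta$ is a point $\exp(\sum_pt_pS_p)\theta$. It multiplies the activation of unit $p$ by the factor $\lambda_p=e^{t_p}$. Differentiation gives, for almost every $x$,
\begin{equation}\label{eq:scale}
G_\theta S_{(l,j)}\theta=0\quad(l<L),\qquad G_\theta S_{(L,j)}\theta=h_j^L\,\one_j .
\end{equation}
Thus $\E[g\nabla_\theta h_i^L]$ is orthogonal to every $S_p\theta$. For the following networks, this is the only obstruction.

\begin{definition}[Regularity]
The parameter $\theta$ is $K$-regular, for $K\ge1$, if the following hold.
\begin{itemize}
\item[(R1)] $|\theta|\le K$, and all $m$ singular values of each $W_l$ are at least $1/K$.
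\item[(R2)] Let $1\le l<k\le L$, and let the $D_i$ be any diagonal matrices with diagonal entries in $\{\alpha,1\}$. Each row of $W_kD_{k-1}W_{k-1}\cdots D_{l+1}W_{l+1}$ has norm at least $1/K$ after any one entry is removed. For $k=l+1$ the product is $W_{l+1}$.
\item[(R3)] Every unit has $\Pr(z_j^l>0)\ge1/K$ and $\Pr(z_j^l<0)\ge1/K$.
\end{itemize}
\end{definition}

Condition (R3) makes the kink of each unit visible to the data. Condition (R2) prevents kinks in different layers from coinciding.

\begin{theorem}[Robust Identifiability]\label{thm:ident}
Let $\theta$ be $K$-regular, and let $e$ be a unit vector at distance at least $1/2$ from $\mathrm{span}\{S_p\theta\}$. Then $\E|G_\theta e-MH_\theta|\ge1/P$ for every matrix $M$. Consequently there are $i\le m$ and $g:\R^d\to[-1,1]$ with
\[
\E[gH_\theta]=0\qquad\text{and}\qquad\ip{\E[g\nabla_\theta h_i^L]}{e}\ge1/P .
\]
\end{theorem}

The target may be far from regular. It can nevertheless be approached through regular networks of the same size.

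\begin{proposition}[Regular Paths]\label{prop:path}
Let $m\ge3$, let $\theta_0$ be $K$-regular, and let $|(\theta^*,a^*)|\le B$. There are a $P$-Lipschitz curve $\theta(t)$, $t\in[0,1]$, of $P$-regular parameters and a head $|\bar a|\le P$ such that $\theta(0)=\theta_0$ and
\[
\Pr\big(|N_{\theta(1),\bar a}-N^*|>\eps/2\big)\le\eps/2 .
\]
\end{proposition}

The student follows this curve only up to rescaling. The factors are dictated by the nearly conserved quantities $c_p(\theta)=\ip{\theta}{S_p\theta}$. At initialization, the $c_p$ below the last layer are close to zero and can be negative, so we must rule out exponentially small factors. Put $\omega=1/(8Lm^{1/3})$. Call $\theta$ \emph{balanced} if $c_p(\theta)\in[1/2,4]$ in layer $L$ and $|c_p(\theta)|\le\omega$ in all other layers.

\begin{proposition}[Bounded Rescaling]\label{prop:balance}
A balanced parameter has norm at most $2L\sqrt m$. If $\theta$ is $K$-regular and $\theta^\circ$ is a balanced rescaling of $\theta$, then all factors $\lambda_p$ lie in $[1/P,P]$, and $\theta^\circ$ is $P$-regular.
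\end{proposition}

\begin{proposition}[Initialization]\label{prop:init}
Let $C\log^3(2/\delta)\le m\le d$. With probability at least $1-\delta/2$, the initial parameter $\theta_0$ is $P$-regular, $c_p(\theta_0)\in[3/4,3]$ in layer $L$, and $|c_p(\theta_0)|\le\omega/2$ in all other layers.
\end{proposition}

\subsection{Filter volume and steering}

Let $\rho\in(0,1]$ be the largest permitted deletion probability. Theorem~\ref{thm:main} uses $\rho=1$. The next quantity adapts the pool volume of \citet{liu2017} to filters.

\begin{definition}[Filter Volume]
\[
V(\theta)=\min_{|v|=1}\ \max_{1-\rho\le w\le1}\ip{v}{u(w)}
=\min_{|v|=1}\E\big[(y\ip{v}{H_\theta})_+-(1-\rho)(y\ip{v}{H_\theta})_-\big].
\]
\end{definition}

The permitted filters form a convex, weakly compact subset of $L^2$, so their velocities $u(w)$ form a compact convex set. If $V(\theta)\ge\kappa>0$, this set contains the ball of radius $\kappa$ about the origin. The teacher can then move the head in any direction, and this gives it control of the hidden layers.

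\begin{proposition}[Large Volume]\label{prop:round}
Let $\theta$ be $K$-regular and let $V(\theta)\ge\kappa$, where $\kappa\in(0,1]$. Let $\tau\le1/P$, $\eta\le\tau^{12}$ and $|a|\le2\tau^2$. There is $\mu\in[1/P,1/2]$ such that each of the following can be achieved from $(\theta,a)$ with probability at least $1-P\tau^4$, using filters with values in $[1-\rho,1]$.
\begin{itemize}
\item[(a)] Given $i\le m$ and $|g|\le1$ with $\E[gH_\theta]=0$, four phases of durations $\tau^{3/2},\tau,\tau^{3/2},\tau$ end at $(\theta',a')$ with
\[
|a'|\le2\tau^2,\qquad\big|\theta'-\theta-\tau^3\mu\rho\,\E[g\nabla_\theta h_i^L]\big|\le P\tau^{7/2}.
\]
\item[(b)] Given $|\hat a|\le1$, one phase of duration $\tau$ ends with $|a'-\tau^2\hat a|+|\theta'-\theta|\le P\tau^3$.
\end{itemize}
\end{proposition}

The teacher loses this control only when learning is almost complete.

\begin{proposition}[Small Volume]\label{prop:exit}
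Let $\rho=1$ and $\kappa=(dBK/\eps)^{-C}$ for a suitable $C$. Let $\theta$ be $K$-regular with $V(\theta)<\kappa$. Let $\tau\le1/P$, $\eta\le\tau^{12}$ and $|a|\le2\tau^2$. Then one phase of duration $\tau$ produces, with probability at least $1-P\tau^4$, a network of error at most $\eps$.
\end{proposition}

\section{Teaching with Few Deletions}

Most deletions serve to cancel the pull of the labels on the head. If that pull is weak, a much more restricted teacher has the same power.

\begin{theorem}[Small Deletion Budget]\label{thm:few}
In the setting of Theorem~\ref{thm:main}, let $\rho\in(0,1]$ and replace $Q$ by $(dB/\eps\delta\rho)^C$. Suppose that
\[
|\E[y\tilde N(x)]|\le\tfrac{\rho}{4}\,\E|\tilde N(x)|
\]
for every network $\tilde N$ of the architecture. Then a teacher who deletes each example with conditional probability at most $\rho$ achieves (ii) with probability at least $1-\delta$.
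\end{theorem}

The budget $\rho$ may be any inverse polynomial. Labels that the student cannot predict therefore give it little protection against a curator who knows its initial weights.

\section{Discussion}

\textbf{What the teacher knows.} Our filters depend on time and on the initial weights. \citet{medvedev2026} ask whether one target-dependent distribution, fixed before initialization, makes every network learnable by a standard and possibly larger student. Our theorems do not answer that question.

\textbf{What the student learns.} The final head is small, so the guarantee concerns predictions and rescaled scores. It does not make the logistic loss small. When the proof ends in case (ii), the hidden weights themselves are close to a rescaling of $\theta(1)$.

\textbf{Scope of the assumptions.} The positive slope and the condition $m\le d$ let the input noise reach every direction of every layer. The proof does not cover plain ReLU students or students wider than their input. It does cover ReLU targets of width at most $m/2$, because $\max(t,0)=(\sigma(t)+\alpha\sigma(-t))/(1-\alpha^2)$. The zero head can be replaced by any head of norm at most $1/Q$. The exponent $C$ grows quickly with the depth, and we have not optimized it.

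\section{Concluding Remarks}

For leaky ReLU networks of fixed depth and width at most the input dimension, data selection can replace overparameterization. With high probability, a polynomial i.i.d.\ sample contains a subsequence on which plain SGD matches the best bounded network of the student's own size, measured by margin error. The proof combines a loop in the output layer, which cancels the labels, with a path along which the data identify every motion of the weights up to rescaling.

\appendix
\section{Details of the Proofs}\label{app}

\paragraph{Basic estimates.}
Let $\theta$ satisfy (R1). The \emph{pattern} at $x$ is the list of matrices $D_l=\mathrm{diag}\,\sigma'(z^l(x))$. For every possible pattern, the matrices
\[
\partial z^l/\partial x=W_lD_{l-1}\cdots D_1W_1\qquad\text{and}\qquad\partial h^l/\partial x=D_l\,\partial z^l/\partial x
\]
have all $m$ singular values in $[1/P,P]$. In particular, each preactivation vanishes only on a null set. We also have $|H_\theta|,|G_\theta|\le P(1+|x|)$, and each fixed moment of $|x|$ is at most $P$.

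The first lemma is a Kac--Rice argument \citep[see][]{azais2009}.

\begin{lemma}\label{lem:density}
Let $\theta$ satisfy (R1) and let $k\in\{1,2\}$. Let $\Psi:\R^d\to\R^k$ be an affine function of $(h^0,\dots,h^L)$. Suppose that its Jacobian $\mathsf J$ in $x$ satisfies $\sqrt{\det\mathsf J\mathsf J^\top}\ge\gamma>0$ for every pattern. Then $\Pr(\Psi(x)\in A)\le P\,\mathrm{vol}(A)/\gamma$ for every Borel $A\subseteq\R^k$.
\end{lemma}

\begin{proof}
Condition on $s$. Take independent standard Gaussian vectors $\xi_0,\dots,\xi_k$, and put $x(q)=s+\nu\sum_iq_i\xi_i$ for $q\in\R^{k+1}$.

Where the pattern of the lower layers is fixed, the preactivations of the next layer are $m$ affine functions of $q$. They have at most $Cm^3$ sign vectors. So at most $(Cm^3)^L$ patterns occur. For each pattern, $q\mapsto\Psi(x(q))$ is affine and almost surely has rank $k$. Its fibers are lines, and each line meets the unit sphere $\mathbb S^k$ at most twice. The area formula gives
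\[
\int_{\mathbb S^k}\mathbb I[\Psi(x(q))\in A]\,\mathrm{Jac}(q)\,dq\le2(Cm^3)^L\,\mathrm{vol}(A),
\]
where $\mathrm{Jac}$ is the absolute Jacobian determinant along the sphere.

Fix $q\in\mathbb S^k$. The point $x(q)$ has the law of $x$ given $s$. Its derivatives along an orthonormal tangent basis are independent $\mathcal N(0,\nu^2I)$ vectors, and they are independent of $x(q)$. Hence $\E[\mathrm{Jac}(q)\mid x(q)]\ge c\nu^k\gamma$. Taking expectations in the display proves the lemma.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\theta$ satisfy (R1) and let $0<t\le1$.
\begin{itemize}
\item[(a)] $\Pr(|z_j^l|\le t)\le Pt$ for every unit.
\item[(b)] For $|v|=1$, $\Pr(|\ip{v}{H_\theta}|\le t)\le P\sqrt t$. In particular $\E|\ip{v}{H_\theta}|\ge1/P$.
\item[(c)] If $|\theta'-\theta|\le t$, then $|H_{\theta'}-H_\theta|\le Pt(1+|x|)$ and $\E|G_{\theta'}-G_\theta|\le Pt^{1/4}$. If moreover $\theta$ is $K$-regular and $t\le1/P$, then $\theta'$ is $2K$-regular.
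\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:density} with $k=1$.

For (b), we may assume $t\le1/4$. Write $v=(v',v_0)$ with $v'\in\R^m$. If $|v'|\ge\sqrt t$, apply Lemma~\ref{lem:density} with $\gamma=\sqrt t/P$. Otherwise $|v_0|\ge1/2$, so the event forces $|h^L|\ge1/(4\sqrt t)$, and Markov's inequality applies.

For (c), induction on the layer shows that each preactivation changes by at most $Pt(1+|x|)$. The patterns can differ only if some $|z_j^l|\le\sqrt t$ or if $P(1+|x|)\ge1/\sqrt t$. This has probability at most $P\sqrt t$. Where the patterns agree, $|G_{\theta'}-G_\theta|\le Pt(1+|x|)$. By Cauchy--Schwarz, the remaining inputs contribute at most $Pt^{1/4}$. The bound on pattern changes also preserves (R3), and the quantities in (R1) and (R2) are $P$-Lipschitz near $\theta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ident}.}
We recover the direction one layer at a time. Write a direction as $e=(E_k,\beta_k)_{k\le L}$, and put $Y(x)=G_\theta(x)e-MH_\theta(x)$. Let $E_{l,j}$ and $W_{l,j}$ denote rows.

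\medskip\noindent\emph{Claim.} Suppose that $|e|,|M|\le P$, that $e$ vanishes in the layers below $l$, and that $E_{l,j}\perp W_{l,j}$ for all $j$. If $\E|Y|\le\Delta$ with $0<\Delta\le1/P$, then $|(E_l,\beta_l)|\le P\Delta^{1/5}$.
\medskip

Fix $j$. Let $z=z_j^l$ and $F=\ip{E_{l,j}}{h^{l-1}}+\beta_{l,j}$. Choose $\varphi\in[\Delta^{1/3},2\Delta^{1/3}]$ such that $\pi/(2\varphi)$ is an integer, and put $R=\varphi^{-1/8}$. Consider the points
\[
X_t=s+\nu(\xi\cos t+\xi'\sin t),
\]
each of which has the law of $x$. By (D2) and (R3), $z(X_0)$ and $z(X_{\pi/2})$ have opposite signs with probability at least $1/P$. All pairs $(X_t,X_{t+\varphi})$ have the same law. A union bound therefore shows that $z$ changes sign between $X=X_0$ and $X'=X_\varphi$ with probability at least $\varphi/P$.

We remove three parts of this event.
\begin{enumerate}
\item \emph{One of $|\xi|,|\xi'|$ exceeds $R\sqrt d$.} By the sixteenth moment, this has probability at most $C\varphi^2$. Otherwise $|X|\le PR$ and $|X-X'|\le PR\varphi$. Every preactivation that changes sign is then at most $PR\varphi$ in absolute value at $X$.

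\item \emph{A second preactivation $\tilde z$ also changes sign.} The pair $(z,\tilde z)$ satisfies Lemma~\ref{lem:density} with $\gamma\ge1/P$. To see this, differentiate the pair in the preactivation vector of the lower of their two layers. If the layers are equal, the gradients are distinct basis vectors. Otherwise one gradient is a basis vector, and by (R2) the other is at distance at least $\alpha/K$ from its span. Passing to gradients in $x$ shrinks areas by a factor of at most $P$. So, outside part 1, this part has probability at most $PR^2\varphi^2=P\varphi^{7/4}$.

\item \emph{One of $|Y(X)|,|Y(X')|$ exceeds $\varphi$.} This has probability at most $2\Delta/\varphi\le2\varphi^2$.
\end{enumerate}
Since $\varphi\le1/P$, the remaining event $\mathcal E$ still has probability at least $\varphi/P$.

The last coordinate of $G_\theta e$ is zero, and its first $m$ coordinates are
\[
\sum_{k\ge l}D_LW_L\cdots D_{k+1}W_{k+1}D_k\big(E_kh^{k-1}(x)+\beta_k\big).
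\]
If the displayed matrices $D_k$ are held fixed, this expression is $P$-Lipschitz in $x$. So is $MH_\theta$. On $\mathcal E$, only entry $j$ of $D_l$ differs between $X$ and $X'$, and $D_l$ appears only in the term $k=l$. Therefore, on $\mathcal E$,
\[
2\varphi\ge|Y(X)-Y(X')|\ge(1-\alpha)\,|D_LW_L\cdots D_{l+1}W_{l+1}\one_j|\,|F(X)|-PR\varphi .
\]
The matrices in this product are square, so (R1) bounds the norm on the right below by $1/P$. Thus $|F(X)|\le PR\varphi$ and $|z(X)|\le PR\varphi$ on $\mathcal E$.

If $E_{l,j}\ne0$, orthogonality shows that the pair $(z,F)$ satisfies Lemma~\ref{lem:density} with $\gamma\ge|E_{l,j}|/P$. Hence
\[
\varphi/P\le\Pr(\mathcal E)\le PR^2\varphi^2/|E_{l,j}|,
\]
which gives $|E_{l,j}|\le P\varphi^{3/4}$. Evaluating $F$ at any point of $\mathcal E$ now gives
\[
|\beta_{l,j}|\le PR\varphi+PR\,|E_{l,j}|\le P\varphi^{5/8}.
\]
Since $\varphi^{5/8}\le2\Delta^{1/5}$, the claim follows.

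Now let $e$ be as in the theorem, and suppose that $\E|Y|\le\Delta\le1/P$. Then $\E|MH_\theta|\le P$, so $|M|\le P$ by Lemma~\ref{lem:basic}(b). For $l=1,\dots,L$ in turn, do the following.
\begin{itemize}
\item Subtract from $e$ multiples of the $S_{(l,j)}\theta$ that make $E_{l,j}\perp W_{l,j}$. The coefficients are at most $P$, and lower layers are unaffected. By \eqref{eq:scale}, $Y$ is unchanged, provided that we adjust $M$ when $l=L$.
\item Apply the claim, and then set layer $l$ of $e$ to zero. A current bound $\Delta'$ on $\E|Y|$ becomes $P\Delta'^{1/5}$.
\end{itemize}
At the end $e=0$. So the original $e$ lies within $P\Delta^{5^{-L}}$ of $\mathrm{span}\{S_p\theta\}$. This contradicts the hypothesis for a suitable $\Delta=1/P$, and proves the first assertion.

It follows that some coordinate $(G_\theta e)_i$, $i\le m$, has $L^1$ distance at least $1/P$ from the span of the coordinates of $H_\theta$. By $L^1$--$L^\infty$ duality, this distance equals $\E[g\,(G_\theta e)_i]$ for some $|g|\le1$ with $\E[gH_\theta]=0$. \qed

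\paragraph{Proof of Proposition~\ref{prop:path}.}
\emph{Step 1: condition (R1).} Raise to $\zeta$ all singular values of the target's matrices that are below $\zeta=1/P$. Then go through $l=1,\dots,L$. If $W_l$ is square and its determinant has different signs in the target and in $\theta_0$, swap two units of layer $l$ in the target. A swap preserves the function and does not affect lower layers.

Write each matrix in polar form $AU$, where $A$ is positive definite and $U$ has orthonormal rows. Interpolate $A$ linearly between the two endpoints. The two factors $U$ are related by $U_1=U_0O$ with $O$ special orthogonal. For square matrices this follows from the matching signs. For a rectangular $W_1$ we can choose the sign on the complement of the row space. Write $O=e^\Omega$ with $\Omega$ skew-symmetric of operator norm at most $\pi$, and use $U_0e^{t\Omega}$. This gives $P$-Lipschitz curves $W_l(t)$ with singular values in $[1/P,P]$.

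\emph{Step 2: condition (R2).} Add $\zeta'Z_l$ to $W_l(t)$, where the $Z_l$ are independent standard Gaussian matrices that do not depend on $t$. The event $\mathcal B$ that all $|Z_l|\le Cd$ has probability at least $1/2$. Choose $\zeta$, and then $\zeta'=1/P$, so small that on $\mathcal B$:
\begin{itemize}
\item singular values along the curves change by at most a factor of two;
\item the segment from $\theta_0$ to its perturbed copy is $2K$-regular, by Lemma~\ref{lem:basic}(c);
\item the modified target differs from $N^*$ by more than $\eps/2$ with probability at most $\eps/4$.
\end{itemize}
The last item is possible because the difference is at most $(dB)^C(\zeta+\zeta')(1+|x|)$.

Fix $t$ and one of the at most $L^2m^22^{Lm}$ choices in (R2). The row in question is $v^\top(W_{l+1}(t)+\zeta'Z_{l+1})$. Here $v$ is independent of $Z_{l+1}$, and $|v|\ge1/P$ on $\mathcal B$. Given $v$, the entries of the row are independent Gaussians of standard deviation $\zeta'|v|$. So the probability that $\mathcal B$ holds and the $m-1$ retained entries have norm at most $2\gamma$ is at most $(P\gamma)^{m-1}$.

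Take a union bound over all choices and over a grid of $P/\gamma$ times. Absorbing the number of choices into $P^{m-1}$, the total is at most $(P/\gamma)(P\gamma)^{m-1}$. Since $m\ge3$, this is below $1/2$ for some $\gamma\ge1/P$. Fix an outcome in $\mathcal B$ that avoids all these events. By Lipschitz continuity, (R2) holds with lower bound $\gamma$ at every $t$.

\emph{Step 3: condition (R3) at the target.} Put $\eps'=\eps/(4mL)$, and process the units of the modified target from the lowest layer upward. Each preactivation $z$ has no atoms.

If $\Pr(z<0)<\eps'$, subtract from the unit's bias the $\eps'$-quantile $q>0$ of $z$. On $\{z\ge q\}$ the activation decreases by exactly $q$. Compensate by adding $q$ times the outgoing weights to the biases of the next layer, or to the output bias. If instead $\Pr(z>0)<\eps'$, subtract the $(1-\eps')$-quantile $q<0$. On $\{z\le q\}$ the activation changes by $-\alpha q$, and we compensate in the same way.

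Each operation changes the network function with probability at most $\eps'$, so the total is at most $\eps/4$. Markov's inequality gives $|q|\le2\E|z|$, so the biases grow by a polynomial factor per layer. The result is a $P$-regular $\theta(1)$ and a head $\bar a$ with the required accuracy.

\emph{Step 4: condition (R3) along the curve.} Call layer $l$ \emph{centered} if $b_l=-W_l\E h^{l-1}$. A unit in a centered layer has $\E z=0$ and $\E z^2\le P$. It also has $\E|z|\ge1/P$ by Lemma~\ref{lem:basic}(a). Hence
\[
\Pr(\pm z>0)\ge\frac{(\E z_\pm)^2}{\E z^2}=\frac{(\E|z|)^2}{4\,\E z^2}\ge1/P .
\]
Centered biases are bounded by $P$ and are $P$-Lipschitz in the other parameters. So the weight curves, with all layers centered, form a $P$-Lipschitz, $P$-regular curve.

It remains to join a regular parameter to its fully centered version. For $l=L,\dots,1$, slide $b_l$ linearly to its centered value, leaving the lower layers alone and keeping the higher layers centered. The units of layer $l$ satisfy (R3) at both ends of the slide. They satisfy it in between because $\Pr(z>0)$ is monotone in the bias. Apply this to the perturbed copy of $\theta_0$ and, in reverse, to $\theta(1)$. Concatenating the $O(L)$ pieces completes the proof. \qed

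\paragraph{Proof of Proposition~\ref{prop:balance}.}
For a balanced $\theta^\circ$, summing $c_p$ over layer $l$ gives $|W^\circ_l|^2+|b^\circ_l|^2\le|W^\circ_{l+1}|^2+4m$, where $W^\circ_{L+1}=0$. Hence $|\theta^\circ|\le2L\sqrt m$.

With $\lambda_{0,k}=1$, the entries satisfy $W^\circ_{l,jk}=W_{l,jk}\lambda_{l,j}/\lambda_{l-1,k}$. Each row of $W_l$ has an entry of size at least $1/(K\sqrt d)$. Induction on $l$ gives $\lambda_p\le P$.

For the lower bound, let $n_l(t)$ count the units of layer $l$ with factor at most $t$, and put $A=4KL\sqrt m$. We first show that
\begin{equation}\label{eq:count}
n_l(t)\le n_{l+1}(At)\qquad(1\le l<L).
\end{equation}
Otherwise some unit vector $v$ supported on $\{k:\lambda_{l,k}\le t\}$ is orthogonal to all rows $j$ of $W_{l+1}$ with $\lambda_{l+1,j}\le At$. In the other rows, $|W_{l+1,jk}|\le|W^\circ_{l+1,jk}|/A$ on the support of $v$. Then $|W_{l+1}v|\le|\theta^\circ|/A\le1/(2K)$, contrary to (R1).

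Now suppose that $tA^L\le1$ and $n_L(t)\ge1$. Let $\mathcal U$ be the set of units $(l,j)$ with $\lambda_{l,j}\le tA^{L-l}$. In $\sum_{p\in\mathcal U}c_p(\theta^\circ)$, weights inside $\mathcal U$ cancel, and weights leaving $\mathcal U$ contribute negatively. Each bias of $\mathcal U$, and each weight entering $\mathcal U$, has been multiplied by at most $1/A$. Hence
\[
\tfrac12n_L(t)-\omega|\mathcal U|\le\sum_{p\in\mathcal U}c_p(\theta^\circ)\le K^2/A^2\le\tfrac14n_L(t).
\]
By \eqref{eq:count}, $|\mathcal U|\le L\,n_L(tA^{2L})$. The value of $\omega$ then gives
\[
n_L(tA^{2L})\ge2m^{1/3}n_L(t).
\]
If $n_L(A^{-6L})\ge1$, three applications yield $n_L(1)\ge8m$, which is impossible. So $n_L(A^{-6L})=0$, and \eqref{eq:count} shows that every factor exceeds $A^{-7L}$.

Rescaling preserves (R3). It multiplies the matrices in (R1) and (R2) on both sides by diagonal matrices with entries in $[1/P,P]$. So $\theta^\circ$ is $P$-regular. \qed

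\paragraph{Proof of Proposition~\ref{prop:init}.}
We allow failure probability $\delta/8$ in each of four parts.

\emph{Balance.} By chi-square concentration, the squared norm of every row of every $W_l$, and of every column when $l\ge2$, is within $C\sqrt{\log(m/\delta)/m}$ of $2/(1+\alpha^2)\in(1,2)$. The lower bound on $m$ makes this deviation at most $\omega/4$. This gives the bounds on $c_p$ and on $|\theta_0|$.

\emph{(R1).} A given row of $W_l$ is within distance $t$ of the span of the other rows with probability at most $t\sqrt d$. The least singular value is at least the smallest such distance divided by $\sqrt m$. A union bound gives (R1).

\emph{(R2).} As in Step 2 above, each relevant row is $v^\top W_{l+1}$, with $v$ independent of $W_{l+1}$ and $|v|\ge1/P$ under (R1). The probability that (R1) holds and some retained part has norm below $t$ is at most $L^2m^22^{Lm}(Pt)^{m-1}$. Take $t=1/P$ small enough.

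\emph{(R3).} Fix a unit in layer $l$, and let $q=\Pr_x(z>0)$, a function of $\theta_0$. Draw $r$ independent inputs. The biases vanish, so we may normalize the inputs without changing any sign. By (D3), their pairwise distances are at least $1$, except with probability $r^2e^{-\sqrt d}$.

Except with probability $Cr^2e^{-cm}$, each lower Gaussian matrix preserves all norms and pairwise distances of these points within a factor of two, up to a common scale. The map $\sigma$ changes them by a factor in $[\alpha,1]$. So, after a common scaling, the vectors $h_1,\dots,h_r$ entering layer $l$ have norm at most $1$ and pairwise distance at least $c$.

For such vectors and a standard Gaussian $Z$, Sudakov's inequality gives $\E\max_i\ip{Z}{h_i}\ge c\sqrt{\log r}$. The maximum is $1$-Lipschitz in $Z$, so Gaussian concentration gives $\Pr(\max_i\ip{Z}{h_i}\le0)\le2r^{-c}$ \citep[for both facts, see][]{vershynin2018}. For $r\ge2$ it follows that
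\[
\Pr(q<1/r)\le4\,\E(1-q)^r\le8r^{-c}+Cr^2e^{-c\sqrt m}.
\]
Take $r=\lceil(m/\delta)^C\rceil$. By the lower bound on $m$, the right side is at most $\delta/(16mL)$. A union bound over the units and the two signs completes the proof. \qed

\paragraph{Drift and noise of a phase.}
The next two proofs share one estimate. Fix a $K$-regular $\theta$, and compute $u$ and $\Gamma$ there. Let the current state $(\theta',a')$ satisfy $|\theta'-\theta|\le1$ and $|a'|\le1$. Count each example of the stream as time $\eta/2$.

We have $|2/(1+e^t)-1|\le|t|$ and $|N_{\theta',a'}|\le P|a'|(1+|x|)$. By Lemma~\ref{lem:basic}(c), the conditional mean increments per unit time under a filter $w$ are
\begin{equation}\label{eq:drift}
\begin{aligned}
\text{head:}&\quad u(w)+O\big(P(|\theta'-\theta|+|a'|)\big),\\
\text{hidden layers:}&\quad\Gamma(w)^\top a'+O\big(P|a'|(|\theta'-\theta|^{1/4}+|a'|)\big).
\end{aligned}
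\end{equation}
Here $|u(w)|,|\Gamma(w)|\le P$.

Each increment has second moment at most $P\eta^2$. Consider at most four phases of total duration at most $3\tau$, stopped if the state leaves the region above. They use at most $1/\eta$ examples. By Doob's inequality, the accumulated deviation from the conditional means stays below $\tau^4$, except with probability $P\eta/\tau^8\le P\tau^4$. We work on this event. Rounding the phase lengths contributes a further error of at most $P\eta$.

\paragraph{Proof of Proposition~\ref{prop:round}.}
(a) Choose $\mu\in[1/P,1/2]$ with $2\mu|u(1)|\le\kappa$. Since $V(\theta)\ge\kappa$, some permitted filter $w^0$ satisfies
\[
(1-\mu)\,u(w^0)=-\mu(1-\rho/2)\,u(1).
\]
Define
\[
w^\pm=(1-\mu)w^0+\mu\Big(1-\frac\rho2\pm\frac\rho2\,y\,g(x)\Big)\in[1-\rho,1].
\]
Because $y^2=1$ and $\E[gH_\theta]=0$,
\[
u(w^\pm)=0,\qquad\Gamma(w^+)-\Gamma(w^-)=\mu\rho\,\E[gG_\theta].
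\]
The four phases use, in order:
\begin{enumerate}
\item a filter with $u=(\tau^2\one_i-a)/\tau^{3/2}$;
\item the filter $w^+$;
\item a filter with $u=-2\tau^{1/2}\one_i$;
\item the filter $w^-$.
\end{enumerate}
The first and third filters exist because $3\tau^{1/2}\le\kappa$. The nominal head goes from $a$ to $\tau^2\one_i$, waits, goes to $-\tau^2\one_i$, and waits. Its norm never exceeds $2\tau^2$.

Stop the process when it first leaves $\{|a'|\le3\tau^2,\ |\theta'-\theta|\le\tau^2\}$. Up to and including that step, \eqref{eq:drift} shows that the head is within $P\tau^3$ of its nominal position and that $|\theta'-\theta|\le P\tau^3$. For $\tau\le1/P$ the process therefore never leaves, and the final head has norm at most $2\tau^2$.

The first and third phases move the hidden layers by at most $P\tau^{3/2}\tau^2$. By \eqref{eq:drift}, the second and fourth together move them by
\[
\tau\,\Gamma(w^+)^\top(\tau^2\one_i)+\tau\,\Gamma(w^-)^\top(-\tau^2\one_i)+O(P\tau^{7/2})
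=\tau^3\mu\rho\,\E[g\nabla_\theta h_i^L]+O(P\tau^{7/2}).
\]

(b) Use a filter with $u=(\tau^2\hat a-a)/\tau$, which has norm at most $3\tau\le\kappa$. The same stopping argument gives both bounds. \qed

\paragraph{Proof of Proposition~\ref{prop:exit}.}
Put $\eps'=\eps/4$. By Lemma~\ref{lem:basic}(b), there is $\gamma\ge1/P$ with $\Pr(|\ip{v}{H_\theta}|\le\gamma)\le\eps'$ for all unit $v$. Choose $\kappa\le\gamma\eps'$.

Negating the minimizer in the definition of $V$ gives a unit $v$ with $\E(y\ip{v}{H_\theta})_-<\kappa$. By Markov's inequality and the choice of $\gamma$, the set $A=\{y\ip{v}{H_\theta}>\gamma\}$ has probability at least $1-2\eps'$.

We now use the nearest point of a reduced convex hull, as in \citet{bennett2000}. Among filters that vanish outside $A$ and have $\E w=\eps'$, let $w^*$ minimize $|u(w)|$. It exists by weak compactness. Put $u^*=u(w^*)$. Then $|u^*|\ge\ip{v}{u^*}\ge\gamma\eps'$, and convexity gives $\ip{u(w)}{u^*}\ge|u^*|^2$ for all such filters.

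The set $A\cap\{y\ip{u^*}{H_\theta}<|u^*|^2/\eps'\}$ has probability below $\eps'$. Otherwise a multiple of its indicator would violate the last inequality. Therefore
\[
\Pr\big(y\ip{u^*}{H_\theta}\ge\gamma^2\eps'\big)\ge1-3\eps'.
\]

Run $w^*$ for duration $\tau$. Apply \eqref{eq:drift} with the stopping region $\{|a'|\le\sqrt\tau,\ |\theta'-\theta|\le\tau\}$. As before, the process never leaves this region. It ends with $a'=\tau u^*+O(P\tau^{3/2})$ and $\theta'=\theta+O(P\tau^{3/2})$. Thus
\[
\big|N_{\theta',a'}(x)/\tau-\ip{u^*}{H_\theta(x)}\big|\le P\sqrt\tau\,(1+|x|).
\]
For $\tau\le1/P$, the right side is below $\gamma^2\eps'$ with probability at least $1-\eps'$. The error is at most $4\eps'=\eps$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
Condition on the event of Proposition~\ref{prop:init}. Proposition~\ref{prop:path} gives a $K$-Lipschitz curve of $K$-regular parameters, with $K\le(dB/\eps\delta)^C$. We choose $K_1,\kappa,r,J,\tau$ in this order. Each is polynomial or inverse polynomial in $dB/\eps\delta$, and none depends on the target, the distribution or the initialization. We require $\eta\le\tau^{12}$.

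We maintain the following invariant between rounds of Algorithm~\ref{alg}:
\begin{equation}\label{eq:inv}
\dist(\theta,\mathcal O_k)\le2r,\qquad|c_p(\theta)-c_p(\theta_0)|\le\omega/4\ \text{ for all }p,\qquad|a|\le2\tau^2 .
\end{equation}
It holds at the start.

\emph{Step 1: the student stays regular.} Under \eqref{eq:inv}, $\theta$ is balanced, so $|\theta|\le2L\sqrt m$. For small enough $r$, every point within $3r$ of $\theta$ is balanced too. By Proposition~\ref{prop:balance}, there is a polynomial $K_1$, independent of $r$, such that all points of $\mathcal O_k$ in this ball are $(K_1/2)$-regular and have factors in $[1/K_1,K_1]$. Compactness then gives a nearest point $\theta^\circ\in\mathcal O_k$. For small enough $r$, Lemma~\ref{lem:basic}(c) shows that $\theta$ is $K_1$-regular.

Take $\kappa$ from Proposition~\ref{prop:exit} for this $K_1$. If the algorithm ever finds $V(\theta)<\kappa$, that proposition gives (i). Assume from now on that it does not.

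\emph{Step 2: changing the waypoint.} Suppose that $|\theta-\theta^\circ|\le r$ and $k<J$. Apply the factors of $\theta^\circ$ to the next waypoint. This gives a point of $\mathcal O_{k+1}$ within $K_1^2K/J$ of $\theta^\circ$. With $J=\lceil K_1^2K/r\rceil$, increasing $k$ therefore preserves \eqref{eq:inv}.

\emph{Step 3: progress in one round.} Let $e=\theta^\circ-\theta$, with $r<|e|\le2r$. Minimality of $\theta^\circ$ gives $\ip{e}{S_p\theta^\circ}=0$. Hence
\[
|\ip{e}{S_p\theta}|=|\ip{e}{S_pe}|\le|e|^2 .
\]
In a combination $\sum_pt_pS_p\theta$, the entry at a weight from unit $p'$ to unit $p$ is that weight times $t_p-t_{p'}$, where inputs have $t_{p'}=0$. Every row contains a weight of size at least $1/(K_1\sqrt d)$. By induction on the layer, a combination of norm one has $\sum_p|t_p|\le(dK_1)^C$.

So the projection of $e$ on $\mathrm{span}\{S_p\theta\}$ has norm at most $(dK_1)^C|e|^2$. This is at most $|e|/2$ for small enough $r$. Theorem~\ref{thm:ident} therefore applies to $e/|e|$. The vector $v=\mu\rho\,\E[g\nabla_\theta h_i^L]$ satisfies $\ip{v}{e}\ge1/P$ and $|v|\le P$. By Proposition~\ref{prop:round}(a), for $\tau\le1/P$,
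\[
|\theta'-\theta^\circ|^2\le|e|^2-2\tau^3\ip{v}{e}+P\tau^{7/2}\le|e|^2-\tau^3/P .
\]
Each waypoint thus takes at most $P/\tau^3$ rounds. We can fix $T\le P/\tau^3$ in advance so that the student comes within $r$ of $\mathcal O_J$, with $k=J$, before round $T$. The remaining rounds have $g=0$. Together they move $\theta$ by at most $TP\tau^{7/2}\le P\sqrt\tau\le r$.

\emph{Step 4: balance is preserved.} By \eqref{eq:scale} and $\E[gH_\theta]=0$, we have $\ip{v}{S_p\theta}=0$ for every unit. So one round changes $c_p$ by at most $P\tau^{7/2}$. All $T$ rounds change it by at most $P\sqrt\tau\le\omega/4$. Proposition~\ref{prop:round}(a) also restores $|a|\le2\tau^2$. This establishes \eqref{eq:inv} throughout.

\emph{Step 5: setting the head.} After $T$ rounds, $\theta$ is within $2r$ of a rescaling $\theta^\circ$ of $\theta(1)$. Dividing the first $m$ entries of $\bar a$ by the last-layer factors gives a head $a^\circ$ with $N_{\theta^\circ,a^\circ}=N_{\theta(1),\bar a}$ and $|a^\circ|\le K_1|\bar a|$.

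Apply Proposition~\ref{prop:round}(b) with $\hat a=a^\circ/(1+|a^\circ|)$, and put $\Lambda=(1+|a^\circ|)/\tau^2$. The final network $N$ satisfies
\[
|\Lambda N(x)-N_{\theta(1),\bar a}(x)|\le(P_1r+P\tau)(1+|x|),
\]
where the polynomial $P_1$ does not depend on $r$. For small enough $r$ and $\tau$, the right side exceeds $\eps/2$ with probability at most $\eps/2$. Together with Proposition~\ref{prop:path}, this gives (ii).

\emph{Step 6: probability and length.} The rounds and the last phase fail with total probability at most $(T+1)P\tau^4\le P\tau\le\delta/2$. Adding the failure probability of the initialization gives at most $\delta$. Let $n$ be the number of examples in $T$ rounds and one phase of duration $\tau$. It is fixed in advance, and $n\le P/(\tau^2\eta)$. Choosing $Q\ge\max(\tau^{-12},P/\tau^2)$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:few}.}
Let $\theta$ be $K_1$-regular, let $|v|=1$, and put $\tilde N=\ip{v}{H_\theta}$. By the hypothesis and Lemma~\ref{lem:basic}(b),
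\[
\E\big[(y\tilde N)_+-(1-\rho)(y\tilde N)_-\big]
=\Big(1-\frac\rho2\Big)\E[y\tilde N]+\frac\rho2\,\E|\tilde N|
\ge\frac\rho4\,\E|\tilde N|\ge\frac{\rho}{(dBK_1)^C}.
\]
Use this lower bound as $\kappa$ in the proof of Theorem~\ref{thm:main}. The test $V(\theta)<\kappa$ never succeeds. All filters therefore come from Proposition~\ref{prop:round} and take values in $[1-\rho,1]$, and the proof ends in case (ii). \qed

\paragraph{Verification of the input examples.}
For the standard Gaussian, take $s=0$. Then $x$ and $x'$ are independent, which gives (D2). The spherical cap bound $e^{-d/8}$ gives (D3) for $d\ge64$.

Now let $s$ be uniform on $\{\pm1\}^d$ and let $\nu\le1$. The operator $f\mapsto\E[f(x')\mid x]$ is a tensor product of $d$ positive semidefinite operators of rank two. Each has nonzero eigenvalues $1$ and $\E\tanh^2(x_1/\nu^2)$. The spectral gap of the product is therefore
\[
\E\,\mathrm{sech}^2(x_1/\nu^2)\ge c\Pr(|x_1|\le\nu^2)\ge c\,\nu\,e^{-1/(2\nu^2)} .
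\]
Applying the gap to indicators gives (D2), with polynomial $B$ when $\nu^{-2}=O(\log d)$. For independent inputs $x,\tilde x$, Bernstein's inequality gives $\ip{x}{\tilde x}\le d/8$ and $|x|^2,|\tilde x|^2\ge d/2$, except with probability $Ce^{-cd}$. This gives (D3) for large $d$.

\end{document}
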